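\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Point masses driven by a piston]{Exact reachable set and minimal control cost for point masses in a viscous Burgers fluid driven by a piston}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ point masses moving in a one-dimensional viscous Burgers fluid between a wall and a piston, whose velocity is the control. The linearization at rest is the heat equation with internal point masses and one Dirichlet control. For every $N\geq1$ and all positive masses, we determine exactly which configurations can be reached from rest to rest when the time is free. If $p_0,\dots,p_N$ are the factors by which the successive gaps are to be stretched, a new configuration is reachable if and only if $p_0>p_1>\dots>p_N$. The infimum of the squared $L^2$ norm of the control is $2\log(p_0/p_N)$, and it is not attained. Neither answer depends on the masses. We also allow an arbitrary finite mass measure, and study the limit of the flow as $t\to\infty$ after the piston has stopped. This limit is always concave. It can interpolate any increasing, strictly concave data on a finite subset of the support of the measure, with an explicit bound on the duration of the control. These limits are dense among the nondecreasing concave maps fixing the wall if and only if the measure has full support.
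\end{abstract}

\subjclass[2020]{93B03, 93B05, 35K59, 35Q35}
\keywords{Point masses, Burgers equation, reachable set, Lagrangian controllability, entropy inequality, control cost.}

\maketitle
\tableofcontents

\section{Introduction and main results}\label{sec1}

The control theory of hybrid systems with interior point masses began with the work of Hansen and Zuazua \cite{HZ} on strings. Null controllability of the heat equation was studied in \cite{HM,BB} for one interior mass, and by Ammari and Bouzidi \cite{AB} for any finite number. In these papers the masses stay at fixed places. The same parabolic system arises by linearization when the unknown is the velocity of a viscous fluid which carries the masses, as in the model of V\'azquez and Zuazua \cite{VZ1,VZ2}. Null controllability then says that the masses can be stopped. We ask \emph{where} they can be stopped, and at what cost.

Let $N\geq1$ masses $M_j>0$ be located at $0=h_0<h_1(t)<\dots<h_N(t)<h_{N+1}(t)$. Here $h_0$ is a wall and $h_{N+1}=P$ is a piston. The velocity $u$ of the fluid and the positions of the masses satisfy
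\begin{equation}\label{euler}
\left\{\begin{array}{ll}
u_t+uu_x-u_{xx}=0,& h_j(t)<x<h_{j+1}(t),\ j=0,\dots,N,\\
u(t,h_j(t))=\dot h_j(t),& j=0,\dots,N+1,\\
M_j\ddot h_j=u_x(t,h_j+)-u_x(t,h_j-),& j=1,\dots,N,\\
\dot P(t)=b(t),
\end{array}\right.
\end{equation}
and the system starts from rest:
\begin{equation}\label{init}
u(0,\cdot)=0,\qquad h_j(0)=\ell_j,\qquad 0=\ell_0<\ell_1<\dots<\ell_{N+1}=L.
\end{equation}
A control $b\in H^1(0,\infty)$ is \emph{admissible} if $b(0)=0$, $b$ vanishes for large $t$, and $P(t)=L+\int_0^tb$ stays positive. A configuration $0=x_0<x_1<\dots<x_{N+1}$ is \emph{reachable} if there are $T>0$ and an admissible control supported in $[0,T]$ such that
\begin{equation}\label{target}
u(T,\cdot)=0,\qquad h_j(T)=x_j,\quad j=1,\dots,N+1.
\end{equation}
We describe a configuration by its stretching factors
\[
p_j=\frac{x_{j+1}-x_j}{\ell_{j+1}-\ell_j},\qquad j=0,\dots,N.
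\]
Our first main result is the following.

\begin{theorem}\label{main1}
Let $N\geq1$ and $M_1,\dots,M_N>0$. A configuration $(x_j)\neq(\ell_j)$ is reachable if and only if
\begin{equation}\label{cond}
p_0>p_1>\dots>p_N.
\end{equation}
In that case the control can be taken in $C_c^\infty(0,T)$, and
\begin{equation}\label{cost}
\inf\int_0^T b(t)^2\,dt=2\log\frac{p_0}{p_N},
\end{equation}
where the infimum is over all $T$ and $b$ which achieve \eqref{target}. It is not attained.
\end{theorem}

There is no smallness assumption on the control or on the displacement. The time $T$ is not prescribed, and may depend on the masses and on both configurations. The linearization of \eqref{euler} at rest is
\begin{equation}\label{lin}
\Big(dx+\sum_{j=1}^N M_j\delta_{\ell_j}\Big)u_t=u_{xx},\qquad u(t,0)=0,\quad u(t,L)=b(t),
\end{equation}
which is the system of \cite{AB} with constant coefficients. For a rest-to-rest solution of \eqref{lin}, the displacement $\int_0^Tu\,dt$ is linear in $x$. The linear theory thus predicts the dilations $p_0=\dots=p_N$ and nothing else. By Theorem \ref{main1}, the new configurations which can be reached form an open set of $\mathbb R^{N+1}$, and this set contains no dilation.

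Our second result allows infinitely many masses, and indeed any finite positive Borel measure $\nu$ on $(0,L)$ in place of $\sum M_j\delta_{\ell_j}$. Let $X(t,y)$ be the position of the material point which starts from $y\in[0,L]$. With $U=X_t$ and $v=X_y$, the system is
\begin{equation}\label{lag}
\left\{\begin{array}{l}
(v\,dy+\nu)\,U_t=\partial_y\big(U_y/v\big),\qquad v_t=U_y,\\
U(t,0)=0,\quad U(t,L)=b(t),\qquad U(0,y)=0,\quad X(0,y)=y.
\end{array}\right.
\end{equation}
For $\nu=\sum M_j\delta_{\ell_j}$ this is \eqref{euler}--\eqref{init}, with $u(t,X)=U$ and $h_j=X(\cdot,\ell_j)$. We shall see that for each admissible control the velocity decays exponentially and $X(t,\cdot)$ has a limit $X_\infty$ as $t\to\infty$.

\begin{theorem}\label{main2}
Let $\nu$ be a finite positive Borel measure on $(0,L)$.

{\bf(a)} For every admissible control, $X_\infty$ is an increasing concave $C^1$ function, and
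\[
\int_0^\infty b^2\,dt=2\log\frac{X_\infty'(0)}{X_\infty'(L)}.
\]

{\bf(b)} Let $N\geq1$, let $\ell_1<\dots<\ell_N$ belong to $(0,L)\cap\supp\nu$, and let $(x_j)$ be a configuration satisfying \eqref{cond}. If
\begin{equation}\label{time}
T>\frac{(L+x_{N+1})^2}{2\min_{1\leq k\leq N}\log(p_{k-1}/p_k)},
\end{equation}
then there is an admissible $b\in C_c^\infty(0,T)$ such that
\[
X_\infty(\ell_j)=x_j\quad(1\leq j\leq N+1),\qquad
\int_0^Tb^2\,dt\leq2\log\frac{p_0}{p_N}+\frac{3(L+x_{N+1})^2}{T}.
\]

{\bf(c)} Let $\mathcal R$ be the closure in $C([0,L])$ of the set of all maps $X_\infty$. A strictly increasing, concave, piecewise affine function vanishing at $0$ belongs to $\mathcal R$ if and only if all its corners lie in $\supp\nu$. The set $\mathcal R$ consists of all continuous, nondecreasing, concave functions vanishing at $0$ if and only if $\nu$ has full support.
\end{theorem}

The bound \eqref{time} does not involve the masses. It bounds the time during which the piston moves. For a general measure we obtain rest only in the limit $t\to\infty$.

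The proofs are organized around the \emph{action} of a material point,
\[
E(t,y)=\int_0^tU(s,y)^2\,ds,\qquad E_\infty(y)=E(\infty,y).
\]
First, we show that $X_\infty'$ is a constant multiple of $e^{-E_\infty/2}$. Next, we construct a nonlocal entropy which shows that the action is nondecreasing in $y$ for controls of any size (Theorem \ref{entropy}). This leads to the necessity of \eqref{cond}. For sufficiency, we produce actions close to any nondecreasing step function with jumps at the masses (Theorem \ref{sweep}). The piston compresses the system to a small size, sweeps through it, and gives a very short kick each time it has collected a mass. The material already collected receives almost all the action of the kick, and the rest receives almost none. Finally, we remove the residual motion and reach the target exactly by Brouwer's theorem.

We now compare these results with earlier work. For one particle in a Burgers fluid in a fixed interval, local null controllability was proved by Doubova and Fern\'andez-Cara \cite{DF} with controls at both ends, and by Liu, Takahashi and Tucsnak \cite{LTT} with a single control. C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT} used a force acting on the particle, which makes it an interior piston. They brought arbitrary data to rest, with the particle close to a given point. Ramaswamy, Roy and Takahashi \cite{RRT} obtained this in a uniform time. Without masses, local Lagrangian controllability was studied by Horsin \cite{Ho} for the viscous Burgers equation, and by Koike, Sueur and Vergara-Hermosilla \cite{KSV} for the compressible Navier--Stokes equations. Marbach \cite{Ma} found a quadratic obstruction for the Burgers equation with a scalar force, valid for small times and small controls. None of these works describes a global reachable set for several particles, or computes the minimal cost.

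Some of our auxiliary tools have classical sources. Formula \eqref{flow} is an analogue of the representation of the specific volume by Kazhikhov and Shelukhin \cite{KS}. To remove the residual motion we use the parameter argument of Angenent \cite{An} for analyticity in time. We then cut off Cauchy data in a Gevrey class, following Guo and Littman \cite{GL}; see also the flatness approach \cite{MRR}. No eigenvalue estimate for \eqref{lin} is needed.

The plan is as follows. Section \ref{sec2} contains the formula for the flow and the well-posedness of \eqref{lag}. Section \ref{sec3} is devoted to the entropy inequality and its consequences. In Section \ref{sec4} we construct the controls and prove Theorems \ref{main1} and \ref{main2}.

\section{Characterization of the flow and well-posedness}\label{sec2}

\subsection{Characterization of the flow}
In this subsection we define solutions and derive two identities. We write
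\[
M=\nu((0,L)),\qquad m=dy+\nu,\qquad \mu_t=v(t,y)\,dy+\nu,
\]
and $\|\cdot\|_t$ denotes the norm of $L^2(\mu_t)$. The total mass of $\mu_t$ is $P(t)+M$.

A \emph{solution} of \eqref{lag} is a function $U$ which satisfies the initial and boundary conditions and has the following properties for every $T>0$:
\begin{itemize}
\item $U\in L^\infty(0,T;H^1(0,L))\cap H^1(0,T;L^2(m))$;
\item $v=1+\int_0^tU_y$ lies between two positive constants on $(0,T)\times(0,L)$;
\item $\mu_tU_t=\partial_y(U_y/v)$ in the sense of distributions on $(0,L)$, for a.e.\ $t$.
\end{itemize}
Such a function is continuous in $(t,y)$, and $X=y+\int_0^tU$. For finitely many masses this is the usual notion of strong solution of \eqref{euler}: locally in time, $h_j\in H^2$, $u\in L^\infty H^1$, and $u_t,u_{xx}\in L^2$ between the masses.

For a.e.\ $t$, the stress $\sigma=U_y/v$ has bounded variation in $y$. We always use the representatives which satisfy, for all $y\in[0,L]$,
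\begin{equation}\label{rep}
\sigma(t,y)=\sigma(t,0)+\int_{(0,y)}U_t\,d\mu_t,\qquad v(t,y)=\exp\int_0^t\sigma(s,y)\,ds.
\end{equation}
The mean of $\sigma$ with respect to $v\,dy$ is $b/P$. Hence
\begin{equation}\label{osc}
\|\sigma-b/P\|_\infty\leq\operatorname{Var}\sigma\leq\int|U_t|\,d\mu_t,
\end{equation}
and in particular $\|\sigma\|_\infty\in L^2(0,T)$.

\begin{lemma}\label{ident}
{\bf(a)} For all $t\geq0$ and $y\in[0,L]$,
\begin{equation}\label{flow}
v(t,y)=v(t,0)\exp\Big(\int_{(0,y)}U\,d\mu_t-\tfrac12E(t,y)\Big).
\end{equation}

{\bf(b)} Let $\Phi\geq0$ be convex, with Lipschitz derivative and $\Phi(0)=0$. On any time interval where $\Phi(b)=0$,
\begin{equation}\label{convex}
\frac d{dt}\int\Phi(U)\,d\mu_t=-\int_0^L\Phi''(U)\frac{U_y^2}{v}\,dy\leq0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{rep} and $v_t=U_y$,
\[
\frac d{dt}\int_{(0,y)}U\,d\mu_t=\sigma(t,y)-\sigma(t,0)+\tfrac12U(t,y)^2.
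\]
Integration in time gives (a). In (b), the derivative equals $\int\Phi'(U)U_t\,d\mu_t+\int\Phi(U)U_y\,dy$. The function $\Phi$ vanishes between $0$ and $b$. So the second integral is zero, and $\Phi'(U)\in H^1_0(0,L)$ can be used as a test function in the first.
\end{proof}

\subsection{Well-posedness}
We call a family of admissible controls \emph{bounded} if it is bounded in $H^1$, the supports lie in a common bounded interval, and the functions $P$ have a common positive lower bound.

\begin{proposition}\label{wp}
For every admissible control, \eqref{lag} has a unique solution. There are $C,\omega>0$, uniform over bounded families, such that $C^{-1}\leq v\leq C$ and
\begin{equation}\label{decay}
\sup_{t\geq0}e^{\omega t}\|U(t)\|_{H^1}^2+\int_0^\infty e^{\omega t}\big(\|U_t\|_t^2+\|\sigma\|_\infty^2\big)\,dt\leq C.
\end{equation}
Consequently $v(t,\cdot)$ converges uniformly to
\begin{equation}\label{final}
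v_\infty(y)=X_\infty'(y)=v_\infty(0)\,e^{-E_\infty(y)/2}.
\end{equation}
On a bounded family, the map $b\mapsto v$ is continuous from $H^1$ to the space of bounded functions on $[0,\infty]\times[0,L]$.
\end{proposition}

\begin{proof}
\emph{Step 1: approximate solutions.} Let $V_n\subset H^1_0(0,L)$ be the space of piecewise affine functions on the uniform mesh of size $L/n$. We seek $X(t,\cdot)\in P(t)y/L+V_n$, with the initial data of \eqref{lag}, such that
\begin{equation}\label{gal}
\int U_t\phi\,d\mu_t+\int_0^L\sigma\phi_y\,dy=0\qquad\text{for all }\phi\in V_n.
\end{equation}
This is a system of ordinary differential equations, locally solvable while $v>0$. The stress is piecewise constant, and its jump at a node is $\int U_t\phi\,d\mu_t$, where $\phi$ is the hat function of that node. So \eqref{osc} still holds. Put
\[
\beta=\frac bP,\quad \varsigma=\sigma-\beta,\quad D=\int_0^Lv\varsigma^2dy,\quad Z=U-\beta X,\quad Y=U_t-\frac{\dot b}PX.
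\]
Then $Z,Y\in V_n$, $Y=Z_t+\beta Z$, $Z_y=v\varsigma$ and $Y_y=v(\varsigma_t+\varsigma^2+2\beta\varsigma)$. Taking $\phi=Z$ and $\phi=Y$ in \eqref{gal}, we find
\begin{align}
\frac12\frac d{dt}\|Z\|_t^2+D&=-\beta\|Z\|_t^2+\frac\beta2\int vZ^2dy-\frac{\dot b}P\int XZ\,d\mu_t,\label{en1}\\
\frac12\dot D+\|Y\|_t^2&=-\frac12\int v\varsigma^2(\varsigma+3\beta)\,dy-\frac{\dot b}P\int XY\,d\mu_t.\label{en2}
\end{align}
Since $0\leq X\leq P$, \eqref{en1} bounds $\|Z\|_t$ and $\int D\,dt$. Once the piston has stopped, the right side of \eqref{en1} is zero and $\|Z\|_t^2\leq(P+M)PD$. Thus $\int e^{\omega t}D\,dt\leq C$ for some $\omega>0$. By \eqref{osc}, $\|\varsigma\|_\infty\leq C(\|Y\|_t+|\dot b|)$, so \eqref{en2} gives
\[
\dot D+\|Y\|_t^2\leq C\big(D^2+|\beta|D+\dot b^2\big).
\]
Gronwall's lemma bounds $D$. Multiplying by $e^{\omega t}$ and integrating then bounds $e^{\omega t}D$ and $\int e^{\omega t}\|Y\|_t^2dt$. Hence $\int e^{\omega t}\|\sigma\|_\infty^2dt\leq C$ and $|\log v|\leq C$. The approximate solutions are therefore global, and satisfy the stated bounds uniformly in $n$.

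\emph{Step 2: the limit.} By \eqref{osc}, $\log v_n$ is bounded in $C^{1/2}([0,T];BV)$. By the theorems of Helly and Ascoli, along a subsequence $v_n^{\pm1}$ converge in $C([0,T];L^2)$ and $U_n$ converges uniformly, for every $T$. We may also assume that $\partial_tU_n$ converges weakly in $L^2(0,T;L^2(m))$ and $\partial_yU_n$ converges weakly in $L^2$. Using interpolants of smooth test functions in \eqref{gal}, we obtain a solution which satisfies \eqref{decay}. Formula \eqref{final} follows from \eqref{flow}.

\emph{Step 3: uniqueness and continuity.} Given two solutions, set
\[
\hat b=b_1-b_2,\qquad \hat v=v_1-v_2,\qquad W=U_1-U_2-\hat b\,y/L.
\]
Let $\mu_t$ be the measure of the first solution. Subtracting the equations gives
\[
\int(U_1-U_2)_tW\,d\mu_t+\int\frac{(U_1-U_2)_y}{v_1}W_y\,dy
=\int\hat v\Big(\frac{\sigma_2}{v_1}W_y-W\partial_tU_2\Big)dy.
\]
We use $\|W\|_\infty\leq C\|W_y\|_{L^2}$ and $\hat v_t=W_y+\hat b/L$. On $[0,T]$ this yields
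\[
\frac d{dt}\big(\|W\|_t^2+\|\hat v\|_{L^2}^2\big)+c\|W_y\|_{L^2}^2
\leq f\,\big(\|W\|_t^2+\|\hat v\|_{L^2}^2\big)+C\big(\hat b^2+\hat b_t^2\big),
\]
where $f=C(1+\|\sigma_1\|_\infty+\|\sigma_2\|_\infty^2+\|\partial_tU_2\|_{L^2}^2)$ is integrable. This proves uniqueness, and the same argument applies from any initial time. It also shows that $U\in L^2H^1\cap C(L^2(m))$ and $v\in C(L^2)$ depend continuously on $b$. So the exponent in \eqref{flow} depends continuously on $b$ in the uniform norm on $[0,T]\times[0,L]$. The factor $v(t,0)$ is determined by $\int v\,dy=P$. Large times are handled by \eqref{decay}.
\end{proof}

\section{Concavity}\label{sec3}

In this section we establish the constraints which every motion satisfies.

\subsection{The entropy inequality}
The main result of this subsection is the following.

\begin{theorem}\label{entropy}
For each solution of \eqref{lag} there are a constant $c>0$ and a function $\mathcal E(t,y)\geq0$, with $\mathcal E(0,\cdot)=0$, such that for $0\leq t_1<t_2\leq\infty$ and a.e.\ $y$,
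\begin{equation}\label{ent}
\frac12\,\partial_y\big(E(t_2,y)-E(t_1,y)\big)\geq c\int_{t_1}^{t_2}\!\!\int_0^yU_y^2-\mathcal E(t_1,y).
\end{equation}
At any time at which $U(t,\cdot)\leq0$,
\begin{equation}\label{entbound}
\mathcal E(t,y)\leq\tfrac12v(t,0)\|U\|_t^2.
\end{equation}
\end{theorem}

To prove it, we first spread the masses over intervals, so that the ordinary chain rule applies. Let
\begin{equation}\label{zdef}
z(y)=m((0,y)),\qquad 0\leq y\leq L.
\end{equation}
Let $y(z)$, $0\leq z\leq L+M$, be the continuous inverse of this function, constant across its jumps. It is Lipschitz, with derivative $\alpha\in[0,1]$. It maps $dz$ to $m$ and $\alpha\,dz$ to $dy$, hence $(1-\alpha)dz$ to $\nu$. We regard $U$ and $v$ as functions of $z$ by composition, and define
\[
\varrho=\alpha v+1-\alpha,\qquad \sigma(t,z)=\sigma(t,0)+\int_0^z\varrho\,U_t\,dz.
\]
By \eqref{rep}, this agrees with the previous stress at the points $z(y)$. Elsewhere $\alpha=0$ a.e. Thus $U_z=\alpha v\sigma$. Since $\alpha v\leq\varrho$, we have a.e.
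\begin{equation}\label{zsys}
\varrho_t=U_z,\qquad \varrho\,U_t=\sigma_z,\qquad \sigma U_z\geq U_z^2/\varrho.
\end{equation}
Moreover $\varrho$ lies between positive constants, $U_t\in L^2L^2$, $\sigma\in L^2H^1$ and $U_z\in L^2L^\infty$. This justifies the computations below.

\begin{proof}[Proof of Theorem \ref{entropy}]
Consider the nonnegative function
\[
F(s,u)=\int_0^u(u-\gamma)e^{\gamma s}\,d\gamma.
\]
It satisfies
\begin{equation}\label{Fprop}
F(s,0)=F_u(s,0)=0,\quad F_u(0,u)=u,\quad F_{uu}=e^{su},\quad uF_u-F_{us}=F.
\end{equation}
Fix $\bar y\in(0,L)$. Let $\bar z=z(\bar y)$, and let $\bar U,\bar v,\bar\sigma$ be the values of $U,v,\sigma$ at $\bar y$. For $0\leq z\leq\bar z$ put
\[
s=\int_z^{\bar z}\varrho,\qquad G=\bar v\exp\Big(-\int_z^{\bar z}\varrho\,U\Big),\qquad r=\bar U-U,\qquad \Sigma=\sigma-\frac{r^2}2.
\]
The entropy is
\[
\mathcal E(t,\bar y)=\int_0^{\bar z}G\,F(s,U)\,\varrho\,dz.
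\]

\emph{Step 1: the balance law.} From \eqref{zsys} and $\bar v_t=\bar v\bar\sigma$ we get
\[
s_t=r,\quad s_z=-\varrho,\quad G_z=\varrho\,UG,\quad
G_t=\Big(\sigma-\frac{\bar U^2-U^2}2\Big)G=(\Sigma-rU)G.
\]
Therefore
\begin{align*}
(GF\varrho)_t&=G\varrho\big((\Sigma-rU)F+rF_s\big)+GF_u\sigma_z+GFU_z,\\
(GFr)_z&=G\varrho\,(rUF-rF_s)+GF_u\,rU_z-GFU_z.
\end{align*}
Since $\Sigma_z=\sigma_z+rU_z$, the sum of these two expressions is $G\varrho F\Sigma+GF_u\Sigma_z$. Let $Q=Ge^{sU}$. By \eqref{Fprop}, $(GF_u)_z=G\varrho F+QU_z$. It follows that
\[
(GF\varrho)_t+\big(GFr-GF_u\Sigma\big)_z=-QU_z\Sigma.
\]
The flux $GFr-GF_u\Sigma$ vanishes at $z=0$, and equals $-\bar v\bar U\bar\sigma$ at $z=\bar z$. Thus
\begin{equation}\label{balance}
\partial_t\mathcal E+\int_0^{\bar z}Q\Big(\sigma U_z-\frac12r^2U_z\Big)dz=\bar U\bar v\bar\sigma.
\end{equation}

\emph{Step 2: the cubic term.} We have $Q_z=sU_zQ$. Hence
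\[
Qr^2U_z=\Big(\frac{Qr^2}s\Big)_z+Q\Big(\frac{2rU_z}s-\frac{\varrho r^2}{s^2}\Big)
\leq\Big(\frac{Qr^2}s\Big)_z+Q\frac{U_z^2}\varrho.
\]
For a.e.\ $t$ the function $U$ is Lipschitz in $z$, so $r^2/s\to0$ as $z\to\bar z$. The derivative on the right therefore has a nonpositive integral. By \eqref{zsys}, $\int Qr^2U_z\leq\int Q\sigma U_z$. So the integral in \eqref{balance} is at least
\[
\frac12\int_0^{\bar z}Q\sigma U_z\,dz\geq\frac12(\inf Q)\int_0^{\bar y}\frac{U_y^2}v\,dy\geq c\int_0^{\bar y}U_y^2\,dy.
\]
By Proposition \ref{wp}, $c$ is independent of $t$ and $\bar y$. For a.e.\ $(t,\bar y)$, the right side of \eqref{balance} equals $\frac12\partial_y(U^2)$. Integrating in time and using $\mathcal E\geq0$, we obtain \eqref{ent}.

Finally, suppose that $U(t,\cdot)\leq0$. Then $F(s,U)\leq U^2/2$, and \eqref{flow} gives
\[
G\leq\bar v\exp\Big(-\int_{(0,\bar y)}U\,d\mu_t\Big)\leq v(t,0).
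\]
This proves \eqref{entbound}.
\end{proof}

Taking $t_1=0$ in \eqref{ent} and using \eqref{final}, we obtain the following consequence.

\begin{corollary}\label{mono}
For $0\leq t\leq\infty$, the function $E(t,\cdot)$ is nondecreasing, with $E(t,0)=0$ and $E(t,L)=\int_0^tb^2$. In particular, Theorem \ref{main2}{\rm(a)} holds.
\end{corollary}

\subsection{Strict concavity and intervals without mass}
We now refine the concavity of $X_\infty$ in two ways.

\begin{proposition}\label{strict}
{\bf(a)} If $\nu$ is a finite sum of point masses and $b\not\equiv0$, then $v_\infty$ is strictly decreasing.

{\bf(b)} For any $\nu$, the function $v_\infty^{-1/2}$ is convex on every open interval $I$ with $\nu(I)=0$.
\end{proposition}

\begin{proof}
(a) Let $y^*$ be the largest number such that $U=0$ on $[0,\infty)\times[0,y^*]$. Since $b\not\equiv0$, we have $y^*<L$. By \eqref{ent} and \eqref{final}, it suffices to show that $y^*=0$.

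Suppose $y^*>0$. A mass located at $y^*$ does not move, so it makes no contribution to the equation. Since $v$ is bounded below, the other masses and the piston stay outside some fixed interval $(y^*-\eta,y^*+\eta)\subset(0,L)$. There $u$ is a strong solution of the Burgers equation, and it vanishes for $x\leq y^*$. Its Hopf--Cole transform $\exp(-\frac12\int_{y^*}^xu)$ solves the heat equation, so it is analytic in $x$. Thus $u=0$ on the whole interval for all $t$, and the material points in it do not move. This contradicts the choice of $y^*$.

(b) On $I$, the function $w=(\log v)_y$ satisfies $w_t=vU_t$ and $w(0,\cdot)=0$. By \eqref{decay} it converges in $L^2(I)$ as $t\to\infty$, and by \eqref{final} its limit is $-E_\infty'/2$. Also $U_{yy}=(vw)_t$ belongs to $L^2((0,\infty)\times I)$. Integrating by parts in time,
\[
\int_0^\infty UU_{yy}\,dt=-\int_0^\infty vwU_t\,dt=-\int_0^\infty ww_t\,dt=-\tfrac18(E_\infty')^2.
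\]
Hence $E_\infty''+\frac14(E_\infty')^2=2\int_0^\infty U_y^2\,dt\geq0$ on $I$. This says that $e^{E_\infty/4}$ is convex there.
\end{proof}

Part (b) says that $X_\infty$ has nonpositive Schwarzian derivative away from the masses. It explains why corners can only be approximated on $\supp\nu$.

\subsection{Estimates during a compression}
The controls of Section \ref{sec4} begin with a long stage in which the piston only moves toward the wall. We collect the estimates needed for this stage.

\begin{proposition}\label{push}
Assume that $b\leq0$ on $[0,t_1]$.

{\bf(a)} On $[0,t_1]$ we have $U\leq0$, and both $t\mapsto v(t,0)$ and $y\mapsto v(t,y)$ are nonincreasing.

{\bf(b)} Whatever the control after $t_1$, for all $y\in[0,L]$,
\[
E_\infty(y)\leq E(t_1,y)+\int_{t_1}^\infty b^2\,dt+L\,v(t_1,0)\|U\|_{t_1}^2.
\]

{\bf(c)} If $b=0$ on $[t_1-2\theta,t_1]$, then
\[
\int|U|\,d\mu_{t_1}\leq(L+M)\frac{P(t_1)}\theta,\qquad
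\|U\|_{t_1}^2\leq(L+M)^2\Big(\frac{P(t_1)}\theta\Big)^3.
\]
\end{proposition}

\begin{proof}
Taking $\Phi(u)=u_+^2$ in \eqref{convex} gives $U\leq0$. As $U(t,0)=0$, this forces $\sigma(t,0)\leq0$, so $v(\cdot,0)$ is nonincreasing. Monotonicity in $y$ follows from \eqref{flow} and Corollary \ref{mono}. This proves (a), and shows that $v\leq1$. For (b), integrate \eqref{ent} from $y$ to $L$ and use \eqref{entbound}.

For (c), write $P=P(t_1)$ and $\Pi(t)=\int|U|\,d\mu_t$. During $[t_1-2\theta,t_1]$ each material point moves monotonically inside $[0,P]$. Since $\mu_t\leq m$, the integral of $\Pi$ over this interval is at most $(L+M)P$. Moreover $\Pi$ is nonincreasing there, by \eqref{convex} with $\Phi=\sqrt{u^2+\varepsilon^2}-\varepsilon$ and $\varepsilon\to0$. So $\Pi\leq\Pi_0:=(L+M)P/\theta$ on $[t_1-\theta,t_1]$.

On this last interval $e(t)=\|U\|_t^2$ satisfies $e\leq\Pi_0\|U\|_\infty$. By \eqref{convex} and the Cauchy--Schwarz inequality,
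\[
\dot e=-2\int_0^L\frac{U_y^2}v\,dy\leq-\frac2P\|U\|_\infty^2\leq-\frac{2e^2}{P\Pi_0^2}.
\]
Thus $e(t_1)\leq P\Pi_0^2/(2\theta)$.
\end{proof}

\section{Controllability}\label{sec4}

In this section we construct the controls. We prove Theorem \ref{main2} first, and then Theorem \ref{main1}.

\subsection{Construction of the controls}
Let $\nu$ be any finite measure, let $N\geq0$, and let $\ell_1<\dots<\ell_N$ belong to $(0,L)\cap\supp\nu$. Fix $T_1,T_2>0$ and a compact set $\mathcal K\subset(0,\infty)\times[0,\infty)^N$. For $a=(L',\Lambda_1,\dots,\Lambda_N)\in\mathcal K$ put
\[
S_a(y)=\sum_{\ell_k<y}\Lambda_k,\qquad \kappa=\frac{L^2}{T_1}+\frac{L'^2}{T_2}.
\]
Below, $o(1)$ refers to $\delta\to0$ and is uniform in $a$. Constants are independent of $\delta$ and $a$.

\begin{theorem}\label{sweep}
For each small $\delta>0$ there is a bounded family of admissible controls $b_a\in C_c^\infty(0,T_\delta)$, depending continuously in $H^1$ on $a\in\mathcal K$, such that $T_\delta=T_1+T_2+o(1)$, $P(T_\delta)=L'$, and
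\begin{gather}
\int_0^\infty b_a^2\,dt\leq\sum_{k=1}^N\Lambda_k+\kappa+o(1),\label{sw1}\\
\int_0^L\operatorname{dist}\big(E_\infty(y)-S_a(y),[0,\kappa]\big)\,dy=o(1).\label{sw2}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1: compression.} Choose $\chi\in C_c^\infty(0,1)$ with $0\leq\chi\leq1+\delta$ and $\int\chi=1$. A \emph{stroke} of displacement $d$ and duration $\tau$ is a time translate of the control $(d/\tau)\chi(t/\tau)$. Its cost $\int b^2$ is at most $(1+\delta)d^2/\tau$.

The control begins with a stroke of duration $T_1$ from $L$ to $\delta L$, followed by a pause of duration $2\sqrt\delta$. Let $t_{N+1}$ be the end of the pause, and put
\[
\xi_k=X(t_{N+1},\ell_k),\qquad v^\circ(y)=v(t_{N+1},0)\,e^{-E(t_{N+1},y)/2}.
\]
These quantities do not depend on $a$. By \eqref{flow} and Proposition \ref{push}(c),
\begin{equation}\label{start}
v(t_{N+1},y)=v^\circ(y)\big(1+O(\sqrt\delta)\big).
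\end{equation}
By Corollary \ref{mono}, $E(t_{N+1},\cdot)\leq(1+\delta)L^2/T_1$. The mean of $v(t_{N+1},\cdot)$ is $\delta$. Consequently
\begin{equation}\label{size}
c_0\delta\leq v^\circ\leq C_0\delta,\qquad \xi_{k+1}-\xi_k\geq c_0\delta\quad(0\leq k\leq N)
\end{equation}
for some constants $c_0,C_0>0$.

\emph{Step 2: the sweep.} Let $\theta=\delta^{5/4}$. Since $\ell_k\in\supp\nu$, we can choose $\eta=\eta(\delta)$ tending to zero so slowly that
\begin{equation}\label{eta}
4N\delta^{1/4}\log(L/\eta)\leq\eta\,\nu(J_k),\qquad J_k=(\ell_k-\eta,\ell_k+\eta),\quad k=1,\dots,N.
\end{equation}
For $k=N,N-1,\dots,1$ in turn, the piston performs:
\begin{enumerate}
\item an \emph{approach}, which is a stroke of duration $\theta$ ending at $\xi_k$;
\item a \emph{kick}, which is a stroke of displacement $-\delta\sqrt{\eta\Lambda_k}$ and duration $\eta\delta^2$;
\item a pause of duration $2\theta$, whose end we call $t_k$.
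\end{enumerate}
Thus $t_{N+1}<t_N<\dots<t_1\leq t_{N+1}+4N\theta$. After $t_1$, a last stroke of duration $T_2$ takes the piston to $L'$.

By \eqref{size}, for small $\delta$ the control is admissible and $b_a\leq0$ on $[0,t_1]$. The durations do not depend on $a$, and the displacements are continuous in $a$. Each approach costs $O(\delta^2/\theta)=o(1)$, and kick $k$ costs at most $(1+\delta)\Lambda_k$. The first and last strokes together cost at most $\kappa+o(1)$. This proves \eqref{sw1}.

For $t_{N+1}\leq t\leq t_1$, formula \eqref{flow} and Proposition \ref{push}(a) give
\begin{equation}\label{key}
\int_{(0,y)}|U|\,d\mu_t+\frac12\int_{t_{N+1}}^tU(s,y)^2\,ds\leq\log\frac{v^\circ(y)}{v(t,y)}.
\end{equation}
In particular $v\leq v^\circ\leq C_0\delta$ during this period.

\emph{Step 3: a mass hardly moves before the piston reaches it.} We claim that
\begin{equation}\label{lagk}
X(t,\ell_k)\geq\min\big(\xi_k,P(t)\big)-(4C_0+1)\eta\delta,\qquad t_{N+1}\leq t\leq t_1,\quad 1\leq k\leq N.
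\end{equation}
Fix $t$ and let $x=\min(\xi_k,P(t))$. We may assume that $X(t,\ell_k)<x-2C_0\eta\delta$. Choose $s_0\in(t_{N+1},t)$ with $X(s_0,\ell_k)=x-2C_0\eta\delta$. For $s\in[s_0,t]$,
\[
X(s,\ell_k+\eta)\leq x-C_0\eta\delta\leq P(s)-C_0\eta\delta.
\]
Since $v(s,\cdot)$ is nonincreasing, it follows that $v(s,\ell_k+\eta)\geq C_0\eta\delta/L$. Then \eqref{key} gives $\int_{J_k}|U|\,d\nu\leq\log(L/\eta)$. By \eqref{eta}, the $\nu$-mean of $X(s,\cdot)$ over $J_k$ decreases between $s_0$ and $t$ by at most
\[
\frac{4N\theta\log(L/\eta)}{\nu(J_k)}\leq\eta\delta.
\]
At every time this mean is within $C_0\eta\delta$ of $X(s,\ell_k)$. This proves \eqref{lagk}.

\emph{Step 4: lower bound for the action.} Let $y\geq\ell_k$. When kick $k$ begins, $X(\cdot,y)\geq\xi_k-C\eta\delta$ by \eqref{lagk}. When it ends, $X(\cdot,y)\leq P=\xi_k-\delta\sqrt{\eta\Lambda_k}$. By the Cauchy--Schwarz inequality, the action gained at $y$ during the kick is at least
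\[
\frac{\big(\delta\sqrt{\eta\Lambda_k}-C\eta\delta\big)_+^2}{\eta\delta^2}=\Lambda_k-o(1).
\]
Summing over the kicks, we get $E_\infty\geq S_a-o(1)$ uniformly on $[0,L]$.

\emph{Step 5: upper bound for the action.} On $(\ell_N,L)$, Corollary \ref{mono} and \eqref{sw1} give $E_\infty\leq S_a+\kappa+o(1)$. Now let $1\leq k\leq N$, and put
\[
R_k(y)=\int_{t_{N+1}}^{t_k}U(s,y)^2\,ds.
\]
This function is bounded uniformly, by Corollary \ref{mono} and \eqref{sw1}. So \eqref{key} and \eqref{size} give
\[
v^\circ-v(t_k,\cdot)\geq v^\circ\big(1-e^{-R_k/2}\big)\geq c\,\delta R_k.
\]
On the other hand $P(t_k)=\xi_k-o(\delta)$. By \eqref{start} and \eqref{lagk},
\[
\int_0^{\ell_k}\big(v^\circ-v(t_k,\cdot)\big)\,dy=\xi_k-X(t_k,\ell_k)+O(\delta^{3/2})=o(\delta).
\]
Hence $\int_0^{\ell_k}R_k\,dy=o(1)$.

We now apply Proposition \ref{push} at time $t_k$. Part (c) gives
\[
v(t_k,0)\|U\|_{t_k}^2\leq C\delta(\delta/\theta)^3=C\delta^{1/4}.
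\]
The cost remaining after $t_k$ is at most $\sum_{j<k}\Lambda_j+L'^2/T_2+o(1)$. So part (b) gives, for $y\in(\ell_{k-1},\ell_k)$,
\[
E_\infty(y)\leq\frac{L^2}{T_1}+R_k(y)+\sum_{j<k}\Lambda_j+\frac{L'^2}{T_2}+o(1)
=S_a(y)+\kappa+R_k(y)+o(1).
\]
Together with Step 4, this proves \eqref{sw2}.
\end{proof}

\subsection{The limit maps for a general measure}
In this subsection we prove Theorem \ref{main2}. For a strictly increasing function $f$, let $p_j(f)$ be the slope of its chord over $[\ell_j,\ell_{j+1}]$, and put
\[
\Psi_k(f)=2\log\frac{p_{k-1}(f)}{p_k(f)},\qquad k=1,\dots,N.
\]
When $f(0)=0$, the number $f(L)$ and the vector $\Psi(f)$ determine all the values $f(\ell_j)$. By \eqref{final},
\[
\Psi_k(X_\infty)=e_k-e_{k-1},\qquad
e_j=-2\log\Big(\frac1{\ell_{j+1}-\ell_j}\int_{\ell_j}^{\ell_{j+1}}e^{-E_\infty/2}\,dy\Big).
\]
For the controls of Theorem \ref{sweep}, \eqref{sw2} shows that $e_j-\sum_{k\leq j}\Lambda_k$ lies within $o(1)$ of $[0,\kappa]$. With \eqref{sw1}, this gives
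\begin{equation}\label{near}
\max_k|\Psi_k(X_\infty)-\Lambda_k|\leq\kappa+o(1),\qquad
\int b_a^2\,dt\leq\sum_k\Psi_k(X_\infty)+2\kappa+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main2}]
Part (a) is contained in Corollary \ref{mono}.

(b) Let $L'=x_{N+1}$, $\Lambda_k^*=2\log(p_{k-1}/p_k)$ and $\rho=\min_k\Lambda_k^*$. Choose $T'\in(\frac23T,T)$ which still satisfies \eqref{time}, and take
\[
T_1=\frac{T'L}{L+L'},\qquad T_2=\frac{T'L'}{L+L'},\qquad\text{so that}\quad\kappa=\frac{(L+L')^2}{T'}<\rho.
\]
Apply Theorem \ref{sweep} with this $L'$ and with $\Lambda$ in the cube $\max_k|\Lambda_k-\Lambda_k^*|\leq\rho$. For small $\delta$, the map
\[
\Lambda\longmapsto\Lambda^*+\Lambda-\Psi(X_\infty)
\]
sends the cube into itself, by \eqref{near}. It is continuous by Proposition \ref{wp}. Brouwer's theorem gives a fixed point. At this point $\Psi(X_\infty)=\Lambda^*$, so $X_\infty(\ell_j)=x_j$ for all $j$. For small $\delta$ we have $T_\delta<T$. The bound on the cost follows from \eqref{near}, since $2\kappa<3(L+L')^2/T$.

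(c) Let $f$ be strictly increasing, concave and piecewise affine, with $f(0)=0$. Suppose first that its corners $\ell_1,\dots,\ell_N$ lie in $\supp\nu$. Take $a=(f(L),\Psi(f))$, so that $f'$ is a multiple of $e^{-S_a/2}$. Choose $T_1,T_2$ large and then $\delta$ small. By \eqref{sw2} and \eqref{final}, $X_\infty'$ is as close to $f'$ in $L^1$ as we wish. Thus $f\in\mathcal R$.

Conversely, suppose that $f$ is a uniform limit of maps $X_\infty$. These maps are concave, so their derivatives converge to $f'$ at every interior point other than a corner. By Proposition \ref{strict}(b), the step function $(f')^{-1/2}$ satisfies the convexity inequality at such points in any open interval of zero $\nu$-measure. It therefore has no jump in that interval.

The last assertion follows from this and from (a), since the functions $f$ just considered are dense among the continuous, nondecreasing, concave functions vanishing at $0$.
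\end{proof}

\subsection{Exact controllability for finitely many masses}
In this subsection $\nu=\sum_{j=1}^NM_j\delta_{\ell_j}$ with $M_j>0$. To prove Theorem \ref{main1}, it remains to replace the exponential decay by an exact stop which depends continuously on the parameters.

\begin{proposition}\label{stop}
Let $(b_a)_{a\in\mathcal K}$ be a bounded family of admissible controls in $C_c^\infty(0,\infty)$, depending continuously in $H^1$ on $a$. For every $\varepsilon>0$ there are $T>0$ and admissible controls $\tilde b_a\in C_c^\infty(0,T)$ whose solutions satisfy
\[
\tilde U_a(T,\cdot)=0,\qquad \|\tilde b_a-b_a\|_{L^2}+\|\tilde v_a(T,\cdot)-v_{a,\infty}\|_\infty\leq\varepsilon.
\]
Moreover $a\mapsto\tilde v_a(T,\cdot)$ is continuous for the uniform norm.
\end{proposition}

We need two lemmas. In the first one, the constants are uniform over the family.

\begin{lemma}\label{analytic}
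There are $\tau\in(0,\frac14)$ and $C>0$ such that, for every large $t_0$, the map $t\mapsto v(t,\cdot)$ extends holomorphically to the disc $|t-t_0-1|<4\tau$, with values in the bounded functions. On this disc,
\[
\|v(t,\cdot)-v(t_0,\cdot)\|_\infty\leq C\|U(t_0)\|_{H^1}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal W=\prod_{j=0}^NH^1(\ell_j,\ell_{j+1})$, which is an algebra, and let $\mathcal D=\{W\in H_0^1(0,L):W_y\in\mathcal W\}$. For invertible $w\in\mathcal W$, define $\mathcal A(w):\mathcal D\to L^2(m)$ by
\[
\mathcal A(w)W=-\frac1w\Big(\frac{W_y}w\Big)_y\ \text{ between the masses},\qquad
\big(\mathcal A(w)W\big)(\ell_j)=-\frac1{M_j}\Big[\frac{W_y}w\Big]_{\ell_j-}^{\ell_j+}.
\]
This operator depends holomorphically on $w$. Between the masses $(\log v)_y=\int_0^tvU_t$. So, by \eqref{decay}, $v^0=v(t_0,\cdot)$ and $1/v^0$ are bounded in $\mathcal W$ uniformly in $t_0$ and $a$.

The operator $\mathcal A(v^0)$ is positive and self-adjoint in $L^2(\mu_{t_0})$, with form domain $H_0^1$. The norm $\|\mathcal A(v^0)W\|_{t_0}$ is uniformly equivalent to the norm of $\mathcal D$. By the spectral theorem, the problem $W_t+\mathcal A(v^0)W=f$, $W(0)=W^0$ has a unique solution in
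\[
\mathbb E=H^1(0,1;L^2(m))\cap L^2(0,1;\mathcal D)\subset C([0,1];H_0^1),
\]
and $\|W\|_{\mathbb E}\leq C(\|W^0\|_{H^1}+\|f\|_{L^2(0,1;L^2(m))})$.

Let $t_0$ lie beyond the supports of the controls. For complex $\lambda$, consider
\[
W_t+\mathcal A(v^0)W=\big(\mathcal A(v^0)-\lambda\mathcal A(w)\big)W,\qquad w=v^0+\lambda\int_0^tW_y,\qquad W(0)=U(t_0).
\]
The right side vanishes at $W=0$. On a ball of $\mathbb E$ of small radius $R$, it has Lipschitz constant at most $C(|\lambda-1|+R)$. Hence, for $\tau$ small, $|\lambda-1|<4\tau$ and $t_0$ large, the Picard iterates converge uniformly in $\lambda$ to a solution with $\|W\|_{\mathbb E}\leq C\|U(t_0)\|_{H^1}$. The iterates are holomorphic in $\lambda$, and so is their limit. For real $\lambda$, uniqueness gives $w(t)=v(t_0+\lambda t)$. Thus $\lambda\mapsto w(1)$ is the required extension of $v(t_0+\lambda)$.
\end{proof}

The second lemma solves \eqref{lag} in the variable $y$, starting from the stress at the wall. Let $B$ be the space of bounded Borel functions on $[0,L]$. Let $J$ be a compact time interval of length at most $1$, with left end $t_*$. With $z(y)$ as in \eqref{zdef} and $q\in\{0,1,2\}$, let $\mathcal G_q$ be the space of $f\in C^\infty(J;B)$ such that
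\[
|f|_q=\sum_{k\geq0}\frac{(1+k)^q}{(k!)^{3/2}}\sup_{t,y}e^{-kz(y)}|\partial_t^kf(t,y)|<\infty.
\]
Given $v_*\in B$ and a function $g(t)$, we look for $\sigma\in\mathcal G_1$ such that
\begin{equation}\label{side}
\sigma=g+\int_{(0,y)}U_t\,(v\,dy+d\nu),\quad\text{where}\quad
v=v_*\exp\int_{t_*}^t\sigma,\quad U=\int_0^yv\sigma\,dy.
\end{equation}

\begin{lemma}\label{sideways}
For $K\geq1$ there are $R,\varepsilon_0,C>0$, independent of $J$, with the following property. If $\|v_*\|_\infty\leq K$ and $|g|_1\leq\varepsilon_0$, then \eqref{side} has a unique solution with $|\sigma|_1\leq R$. It satisfies $|\sigma|_1\leq C|g|_1$, depends continuously on $(g,v_*)$, and is real when the data are real.
\end{lemma}

\begin{proof}
By Leibniz's formula each $\mathcal G_q$ is a Banach algebra. Integration in time is bounded on $\mathcal G_q$, and $\partial_t$ is bounded from $\mathcal G_2$ to $\mathcal G_0$. Since $z(y(\zeta))\leq\zeta$, we have for $k\geq1$
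\begin{equation}\label{gain}
\int_{(0,y)}e^{kz}\,dm\leq\int_0^{z(y)}e^{k\zeta}\,d\zeta\leq\frac{e^{kz(y)}}k.
\end{equation}
So integration over $(0,y)$ against $dy$ or $\nu$ maps $\mathcal G_0$ to $\mathcal G_1$, and $\mathcal G_1$ to $\mathcal G_2$. If $\sigma\in\mathcal G_1$, then $v\in\mathcal G_1$, $U\in\mathcal G_2$ and $U_t\in\mathcal G_0$. Therefore \eqref{side} has the form $\sigma=g+\mathcal F(v_*,\sigma)$, where $\mathcal F:B\times\mathcal G_1\to\mathcal G_1$ is holomorphic and bounded on bounded sets.

We have $\mathcal F(v_*,0)=0$, and the derivative in $\sigma$ at $0$ is
\[
\mathcal T\sigma=\int_{(0,y)}\Big(\int_0^{y'}v_*\sigma_t\Big)(v_*\,dy'+d\nu(y')).
\]
Applying \eqref{gain} $2n$ times, with $k+n$ in place of $k$, gives
\[
\sup e^{-(k+n)z}|\partial_t^k\mathcal T^n\sigma|\leq\Big(\frac K{k+n}\Big)^{2n}\sup e^{-(k+n)z}|\partial_t^{k+n}\sigma|.
\]
Since $z\leq L+M$ and $(k+n)!/k!\leq(k+n)^n$, the norm of $\mathcal T^n$ on $\mathcal G_1$ is at most $(K^2e^{L+M})^nn^{-n/2}$. Thus $I-\mathcal T$ is invertible, with a uniform bound. By Cauchy's estimates, $\mathcal F-\mathcal T$ has Lipschitz constant $O(R)$ on the ball of radius $R$. The lemma follows from the contraction principle applied to
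\[
\sigma=(I-\mathcal T)^{-1}\big(g+\mathcal F(v_*,\sigma)-\mathcal T\sigma\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{stop}]
Take $t_0$ large, and let $t_*=t_0+1$, $T=t_*+2\tau$ and $J=[t_*,T]$. By Lemma \ref{analytic} and Cauchy's estimates, $\sigma=v_t/v$ satisfies
\[
|\partial_t^k\sigma|\leq C\,k!\,\tau^{-k}\|U(t_0)\|_{H^1}\qquad\text{on }J\times[0,L].
\]
So $|\sigma|_1\to0$ as $t_0\to\infty$, uniformly in $a$. By \eqref{rep}, $\sigma$ solves \eqref{side} with $g=\sigma(\cdot,0)$ and $v_*=v(t_*,\cdot)$.

Let $\psi$ be a fixed cutoff of Gevrey order $5/4$, translated so that it equals $1$ on the first third of $J$ and $0$ on the last third. Then $\psi\in\mathcal G_1$. Let $K$ be twice the uniform bound for $v$. Lemma \ref{sideways}, applied with $g=\psi\,\sigma(\cdot,0)$ and the same $v_*$, gives functions $\tilde\sigma,\tilde v,\tilde U$, and $|\tilde\sigma|_1\to0$ as $t_0\to\infty$.

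We use the uniqueness in Lemma \ref{sideways} twice. On the first third of $J$ it gives $\tilde\sigma=\sigma$. On the last third, both $\tilde\sigma$ and $0$ solve \eqref{side} with $g=0$ and with $v_*$ replaced by the value of $\tilde v$ at the start of that third. Hence $\tilde\sigma=0$ and $\tilde U=0$ there.

So $\tilde U$ continues $U|_{[0,t_*]}$ to a solution of \eqref{lag} which is at rest at time $T$. Its control $\tilde b_a$ equals $b_a$ before $t_*$ and $\tilde U(\cdot,L)$ on $J$. It belongs to $C_c^\infty(0,T)$, and it is admissible because $\tilde v>0$. The required estimate holds for large $t_0$, by \eqref{decay} and the smallness of $\tilde\sigma$.

It remains to check continuity in $a$. By Proposition \ref{wp}, $v_*\in B$ and $v(\cdot,0)|_J$ are continuous in $a$. The holomorphic extensions of $v(\cdot,0)$ are uniformly bounded, and bounded away from zero. By Vitali's theorem they are continuous in $a$, uniformly on compact subsets of the disc. Cauchy's estimates show that $g$ is continuous in $a$ with values in $\mathcal G_1$. Lemma \ref{sideways} then gives the continuity of $\tilde v_a(T,\cdot)$.
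\end{proof}

We can now prove the first main result.

\begin{proof}[Proof of Theorem \ref{main1}]
Suppose that $b$ achieves \eqref{target} with $(x_j)\neq(\ell_j)$. Then $b\not\equiv0$, and $X_\infty=X(T,\cdot)$ by uniqueness. By Proposition \ref{strict}(a), $v_\infty$ is strictly decreasing. Its mean over $(\ell_j,\ell_{j+1})$ is $p_j$, so \eqref{cond} holds. By Theorem \ref{main2}(a),
\begin{equation}\label{lower}
\int_0^Tb^2\,dt=2\log\frac{v_\infty(0)}{v_\infty(L)}>2\log\frac{p_0}{p_N}.
\end{equation}

Conversely, assume \eqref{cond}. Put $\Lambda_k^*=2\log(p_{k-1}/p_k)$ and $a^*=(x_{N+1},\Lambda^*)$. Let $\mathcal K$ be the cube of centre $a^*$ and half-side $\rho$, where $\rho>0$ is smaller than every coordinate of $a^*$. Choose $T_1,T_2$ so that $\kappa\leq\rho/4$ on $\mathcal K$. Apply Theorem \ref{sweep} with $\delta$ small, and then Proposition \ref{stop} with $\varepsilon$ small. We obtain rest-to-rest controls $\tilde b_a\in C_c^\infty(0,T)$ for which the map
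\[
\Gamma(a)=\big(\tilde X_a(T,L),\Psi(\tilde X_a(T,\cdot))\big)
\]
is continuous. By \eqref{near} and \eqref{sw1}, they satisfy on $\mathcal K$
\[
|\Gamma(a)-a|_\infty\leq\rho,\qquad \int_0^T\tilde b_a^2\,dt\leq\sum_k\Lambda_k+\rho.
\]
By Brouwer's theorem, $a\mapsto a^*+a-\Gamma(a)$ has a fixed point in $\mathcal K$. There $\Gamma(a)=a^*$, which is \eqref{target}. The cost of this control is at most
\[
\sum_k\Lambda_k^*+(N+1)\rho=2\log\frac{p_0}{p_N}+(N+1)\rho.
\]
Since $\rho$ is arbitrarily small, this and \eqref{lower} prove \eqref{cost}, and show that the infimum is not attained.
\end{proof}

\begin{remark}
The piston may be replaced by a particle driven by a force inside a longer container, as in \cite{CMRT}, with only fluid on its right. That fluid solves the reflection of \eqref{lag} with $\nu=0$. By \eqref{decay}, any admissible motion of the particle inside the container is produced by a force in $L^2(0,\infty)$. The controls of Theorem \ref{sweep} keep $P\leq\max(L,L')$. So, for motions in which the driven particle is eventually held fixed, \eqref{cond} also characterizes the new limit configurations inside the container. If the control is instead the fluid velocity at a fixed end, as in \cite{LTT}, the last particle acts as a piston for the others, and the necessary condition still applies to the gaps on its left. We do not claim sufficiency for that control.
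\end{remark}

\end{document}
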